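# A negative curvature algorithm for nonlinear programming with nonunique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the multipliers of a nonlinear program are not unique, a second order descent direction must have negative curvature for all of them at once. Deciding whether such a direction exists is NP-hard. We locate the threshold at which the problem becomes tractable. It is given by an integer $\kappa$ that exceeds neither the dimension of the multiplier set nor the local increase in rank of the active gradients.

Suppose that the multipliers are bounded and that the reduced Hessian of each has at least $\max\{\kappa,1\}$ eigenvalues not larger than $-\sigma<0$. We compute a common negative curvature direction by solving eigenvalue problems, linear programs and convex quadratic programs. Their number is polynomial in the dimensions, in $1/\sigma$ and in bounds on the data and the multipliers. If $\kappa$ is replaced by $\theta\kappa$, for any fixed $\theta<1$, the decision problem is still NP-hard.

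We use this direction to minimize the $\ell_\infty$ exact penalty function with a fixed parameter. For three times continuously differentiable data and a compact level set, every feasible limit point is a KKT point with a multiplier whose reduced Hessian has at most $\max\{\kappa-1,0\}$ negative eigenvalues. This requires no constraint qualification, and the bound cannot be lowered for any $\kappa$. All limit points are feasible if the starting point is feasible, quasinormality holds and the penalty parameter is large enough.

**AMS subject classification.** 90C30, 90C60.

**Keywords:** nonlinear programming, degenerate constraints, negative curvature direction, conjugate directions, second order necessary optimality conditions.

## 1 Introduction

The subject of this paper is the problem

$$\min\ f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$, are three times continuously differentiable. Third derivatives enter only the analysis.

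Let $L(x,\lambda)=f(x)+\lambda'g(x)$. A feasible point $\bar x$ is a Karush-Kuhn-Tucker (KKT) point if its multiplier set

$$\Lambda(\bar x)=\{\lambda\ge0:\ \nabla_xL(\bar x,\lambda)=0,\ \lambda'g(\bar x)=0\}$$

is nonempty. Let $A_0=\{j:g_j(\bar x)=0\}$, and let the columns of $\bar Z$ be an orthonormal basis of

$$\mathcal S(\bar x)=\{s:\ \nabla g_j(\bar x)'s=0,\ j\in A_0\}.$$

The *reduced Hessian* of $\lambda$ is $R(\lambda)=\bar Z'\nabla_x^2L(\bar x,\lambda)\bar Z$. The second order necessary conditions (SONC) hold at $(\bar x,\lambda)$ if $R(\lambda)$ is positive semidefinite.

Di Pillo, Liuzzi and Lucidi [11] obtain convergence to such pairs by letting a negative curvature direction compete with a gradient related one. They assume that the active gradients are linearly independent at every feasible point, so that multipliers are unique.

Without this assumption two difficulties arise. First, even under the Mangasarian-Fromovitz constraint qualification (MFCQ), a local solution may have no multiplier satisfying the SONC [6, 7]. Second, negative curvature for one multiplier no longer gives descent. A second order decrease along $\bar Ze$ calls for

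$$e'R(\lambda)e<0\qquad\text{for all }\lambda\in\Lambda(\bar x), \tag{2}$$

which is a system of nonconvex quadratic inequalities.

We show that both difficulties are governed by the integer

$$\kappa(\bar x)=\max_e\ \dim\operatorname{span}\{(R(\lambda)-R(\mu))e:\ \lambda,\mu\in\Lambda(\bar x)\}. \tag{3}$$

It is at most $\dim\Lambda(\bar x)$. It is also at most the *rank increase*

$$r(\bar x)=\limsup_{x\to\bar x}\ \operatorname{rank}\nabla g_{A_0}(x)-\operatorname{rank}\nabla g_{A_0}(\bar x).$$

Our results are the following.

1. Suppose that $\Lambda(\bar x)$ is bounded and that every $R(\lambda)$ has at least $\max\{\kappa,1\}$ eigenvalues not larger than $-\sigma<0$. Then (2) can be solved with work polynomial in the dimensions, in $1/\sigma$ and in bounds on the multipliers and second derivatives (Corollary 3.2).
2. We give an algorithm that minimizes an exact penalty function with a compact level set. Its feasible limit points have a multiplier whose reduced Hessian has at most $\max\{\kappa-1,0\}$ negative eigenvalues (Proposition 5.2). The work needed to leave a stationary point that violates this bound is polynomial in explicit condition measures of that point (Propositions 4.1 and 5.1).
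3. Both thresholds are sharp. The bound $\kappa-1$ is attained for every $\kappa\ge2$. Deciding (2) is NP-hard when only $\theta\kappa$ negative eigenvalues are guaranteed, for any fixed $\theta<1$ (Section 6).

Several methods reach the SONC without linear independence. The augmented Lagrangian method of [2] and the stabilized SQP method of [16] do so under the MFCQ when $r(\bar x)=0$. Such results are unified in [3] by the sequential condition AKKT2, and recent weaker rank conditions are discussed in [12]. Complexity bounds for approximate second order points are given in [17, 18].

These methods test curvature for one multiplier estimate at a time. To see the limitation, consider

$$\min\ x_2\quad\text{subject to}\quad -x_1^2-x_2\le0,\quad -2x_1^2-x_2\le0 .$$

At the origin the MFCQ holds, $\kappa=1$, and $R(\lambda)\le-2$ for every multiplier. The origin nevertheless satisfies AKKT2, because the two constraint gradients span the plane whenever $x_1\neq0$. The bound in item 2 excludes such a point.

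As existence statements, bounds on the number of negative eigenvalues in terms of rank deficiency go back to Agrachev [1] and Arutyunov [7]. Under the MFCQ, a local solution satisfies the SONC when $\Lambda(\bar x)$ is a segment, by Yuan's lemma [23, 9]. The same conclusion for $r(\bar x)\le1$ was conjectured in [5], studied in [10] and proved by Mascarenhas [21]. For two quadratic forms, (2) can be solved by the decomposition of Sturm and Zhang [22]. Our contribution is computational. To our knowledge, no earlier method solves (2) with polynomial work at the sharp threshold, for multiplier sets of arbitrary dimension.

The construction starts from a device of [13, 11], where conjugate directions of negative curvature are added together. We make each new direction conjugate to the current sum with respect to all differences of Hessians. Orthogonality with respect to several forms is a known tool in the study of joint numerical ranges [20]. We choose the multipliers by Zinkevich's online gradient method [24], and we complete the step with a second order correction in the spirit of [14].

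Section 2 describes the merit function and Section 3 computes the direction. Section 4 turns the direction into a descent step. Section 5 contains the algorithm and its convergence analysis, and Section 6 proves sharpness.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The unit simplex of $\mathbb R^{m+1}$, with coordinates $0,\dots,m$, is $\Sigma$. Its face supported on an index set $J$ is $\Sigma_J$. A *basic operation* is the exact solution of a symmetric eigenvalue problem, a linear program or a convex quadratic program, of size polynomial in $n$ and $m$. We measure work in basic operations. The remaining work consists of evaluations of the data and ordinary matrix arithmetic.

## 2 The merit function

The exactness of the augmented Lagrangian used in [11] rests on linear independence. We use instead, for a fixed $\rho>0$,

$$F(x)=f(x)+\rho\max\{0,g_1(x),\dots,g_m(x)\}=\max_{0\le j\le m}f_j(x),$$

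where $f_0=f$ and $f_j=f+\rho g_j$. Let $G(x)$ be the matrix with columns $\nabla f_0(x),\dots,\nabla f_m(x)$, and let $G_J(x)$ consist of the columns indexed by $J$.

**Assumption 1** *The level set $\Omega=\{x:F(x)\le F(x^0)\}$ of the starting point $x^0$ is compact.*

Put

$$J(\bar x)=\{j:f_j(\bar x)=F(\bar x)\},\qquad Y(\bar x)=\{y\in\Sigma_{J(\bar x)}:G(\bar x)y=0\}.$$

We call $\bar x$ *stationary* if $Y(\bar x)\neq\emptyset$. At a stationary point, let $\bar Z$ be an orthonormal basis of the null space of $G_{J(\bar x)}(\bar x)'$, and set

$$\bar R(y)=\sum_{j=0}^m y_j\,\bar Z'\nabla^2f_j(\bar x)\bar Z .$$

Define $\kappa_\rho(\bar x)$ as in (3), with $\bar R$ and $Y(\bar x)$ in place of $R$ and $\Lambda(\bar x)$. Our target is the following property.

**Condition 1** *For some $y\in Y(\bar x)$, the matrix $\bar R(y)$ has at most $\max\{\kappa_\rho(\bar x)-1,0\}$ negative eigenvalues.*

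**Proposition 2.1** *Every feasible stationary point $\bar x$ is a KKT point. The matrices $\bar R(y)$, $y\in Y(\bar x)$, are the reduced Hessians of the multipliers with $\|\lambda\|_1\le\rho$. Moreover,*

$$\kappa_\rho(\bar x)\le\kappa(\bar x)\le\min\{\dim\Lambda(\bar x),\ r(\bar x)\}.$$

**Proof.** Here $J(\bar x)=\{0\}\cup A_0$. For $y\in\Sigma$ and $\lambda=\rho(y_1,\dots,y_m)'$ we have $\sum_jy_jf_j=L(\cdot,\lambda)$. Hence $Y(\bar x)$ corresponds to the multipliers with $\|\lambda\|_1\le\rho$. Since $\nabla f(\bar x)$ is a combination of the active gradients, the null space of $G_{J(\bar x)}(\bar x)'$ is $\mathcal S(\bar x)$. This proves the first two statements and $\kappa_\rho\le\kappa$.

The inequality $\kappa\le\dim\Lambda(\bar x)$ holds because $R$ is affine.

To prove $\kappa\le r(\bar x)$, use (3) to choose $s\in\mathcal S(\bar x)$ and differences of multipliers $\mu^1,\dots,\mu^\kappa$ such that the vectors

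$$h^i=\sum_j\mu^i_j\nabla^2g_j(\bar x)s$$

have linearly independent projections on $\mathcal S(\bar x)$. Since $\nabla g(\bar x)\mu^i=0$, we have $t^{-1}\nabla g(\bar x+ts)\mu^i\to h^i$ as $t\to0$. The range of $\nabla g_{A_0}(\bar x+ts)$ contains these vectors, as well as vectors converging to a basis of $\mathcal S(\bar x)^\perp$. All the limits together are linearly independent. Thus the rank increases by at least $\kappa$ for small $t\ne0$. ◁

A constraint qualification is needed only to exclude infeasible stationary points. *Quasinormality* holds at a feasible $\bar x$ if there is no nonzero $\mu\ge0$ with $\nabla g(\bar x)\mu=0$ for which some sequence $x^l\to\bar x$ satisfies $g_j(x^l)>0$ whenever $\mu_j>0$. It follows from the MFCQ and also from the constant rank constraint qualification [4]. The next fact is standard.

**Proposition 2.2** *Let $x^0$ be feasible, let Assumption 1 hold for some $\rho_0$, and let quasinormality hold at every feasible point. Then, for all sufficiently large $\rho$, Assumption 1 holds and every stationary point in $\Omega$ is feasible.*

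**Proof.** Since $F(x^0)=f(x^0)$, the set $\Omega$ shrinks as $\rho$ grows. Suppose that $\rho_l\to\infty$ and that $x^l$ is an infeasible stationary point in the corresponding level set, with $y^l\in Y(x^l)$. Then $y^l_0=0$, and $y_j^l>0$ only if $g_j(x^l)>0$. Furthermore,

$$\rho_l^{-1}\nabla f(x^l)+\sum_{j\ge1}y_j^l\nabla g_j(x^l)=0.$$

Along a subsequence, $(x^l,y^l)\to(\bar x,\bar y)$. The point $\bar x$ is feasible because $\rho_l\max_jg_j(x^l)$ is bounded. Then $\mu=(\bar y_1,\dots,\bar y_m)'$ contradicts quasinormality. ◁

For $\epsilon>0$ consider the quadratic program

$$\psi(z;\epsilon)=\min_d\Big\{\max_j\big[f_j(z)+\nabla f_j(z)'d\big]+\frac{\|d\|^2}{2\epsilon}\Big\}
=\max_{y\in\Sigma}\Big\{\sum_jy_jf_j(z)-\frac\epsilon2\|G(z)y\|^2\Big\}. \tag{4}$$

Its solution is $d=-\epsilon G(z)y$ for a dual solution $y$. We write $P(z;\epsilon)=z+d$.

We call $\epsilon$ *admissible at $x$* if $1/\epsilon\ge\max\{32,n,m+1\}$ and $1/\epsilon$ bounds the norms of the first three derivatives of every $f_j$ on the closed ball of radius 2 about $x$.

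**Proposition 2.3** *Let $\epsilon$ be admissible at $x$, and let $z$ and $\tilde x$ be within distance 1 of $x$. Then*

$$F(P(z;\epsilon))\le\psi(z;\epsilon)\le F(\tilde x)+\|\tilde x-z\|^2/\epsilon .$$

**Proof.** We have $\|d\|\le1$, so $z+d$ lies in the ball of radius 2 about $x$. On this ball, $f_j(z+h)$ differs from its linearization at $z$ by at most $\|h\|^2/(2\epsilon)$. Taking $h=d$ gives the first inequality. Using $h=\tilde x-z$ as a trial vector in (4) gives the second. ◁

## 3 Computation of the search direction

In this section $Y\subseteq\Sigma$ is a nonempty polytope described by linear inequalities, and $\gamma\in(0,1]$. The matrices $H_0,\dots,H_m$ are symmetric of order $\nu\ge1$ and satisfy

$$\sum_{j=0}^m\|H_j\|^2\le1. \tag{5}$$

We write $H(y)=\sum_jy_jH_j$ and $q_s(y)=s'H(y)s$. The function $q_s$ is linear in $y$, and $\|H(y)\|\le1$ on $\Sigma$. Set

$$T=\lceil8/\gamma^2\rceil\le9/\gamma^2,\qquad \delta=\frac{\gamma^5}{10^4\sqrt m},\qquad \zeta=2\sqrt m\,\delta=\frac{\gamma^5}{5000}.$$

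We use the following result of Awerbuch and Kleinberg [8], applied in the linear span of $Y$. By solving $O(m^2\log(m+1))$ linear programs over $Y$, one finds points $u^0,\dots,u^p\in Y$, $p\le m$, such that every $y\in Y$ has the form $\sum_ic_iu^i$ with $|c_i|\le2$. Since $Y\subseteq\Sigma$, the coefficients sum to one. Hence $y-u^0=\sum_{i\ge1}c_i(u^i-u^0)$.

For a unit vector $e$, let $D(e)$ be the matrix with rows

$$e'(H(u^i)-H(u^0)),\qquad i=1,\dots,p.$$

Let $\mathcal N(e)$ be the span of the eigenvectors of $D(e)'D(e)$ with eigenvalues at most $\delta^2$. If $p=0$, this is the whole space. The vectors of $\mathcal N(e)$ are nearly conjugate to $e$ with respect to all differences of Hessians:

$$|e'(H(y)-H(u^0))w|\le2\sqrt m\,\|D(e)w\|\le\zeta\|w\|,\qquad y\in Y,\ w\in\mathcal N(e). \tag{6}$$

Finally, let

$$\hat\kappa=\max_{\|e\|=1}\operatorname{codim}\mathcal N(e).$$

If every $D(e)$ is within distance $\delta$ of a matrix of rank at most $k$, then $\hat\kappa\le k$. The procedure does not need to know $\hat\kappa$.

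The idea is as follows. When $w\in\mathcal N(e)$ is added to a multiple of $e$, the cross term is almost the same for all $y$. One choice of sign therefore controls it, and curvatures add up for all multipliers simultaneously. Conjugacy is required only to the current sum, so the number of conditions does not grow with the iterations. One more dimension is gained by letting the new direction have a component along $e$.

**Procedure CNC (Common Negative Curvature)**

**Step 0.** Compute $u^0,\dots,u^p$. Set $s=0$, $y^1=u^0$ and $i=1$.

**Step 1. Test of the current sum.** If $s\neq0$ and $\max_Yq_s\le\gamma\|s\|^2$, return $s/\|s\|$. Otherwise, if $\min_Yq_s\ge0$, set $s=0$.

**Step 2. Conjugate subspace.** If $s=0$, set $V=\mathbb R^\nu$. Otherwise set $e=s/\|s\|$ and $V=\mathcal N(e)+\operatorname{span}\{e\}$.

**Step 3. Eigenvector.** Compute a unit vector $v^i\in V$ minimizing $v'H(y^i)v$. If $q_{v^i}(y^i)\ge-\gamma$, return $(y^i,V)$.

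**Step 4. Primal update.** If $s=0$, set $s=v^i$. Otherwise write $v^i=be+w$ with $w\in\mathcal N(e)$, and replace $s$ by

$$s^+=\alpha e+w,\qquad\alpha=\pm\sqrt{\|s\|^2+b^2},$$

with the sign chosen so that $\alpha\,e'H(u^0)w\le0$.

**Step 5. Dual update.** Let $a^i_j=(v^i)'H_jv^i$ for $j=0,\dots,m$. Let $y^{i+1}$ be the projection of $y^i+\frac\gamma2a^i$ on $Y$. If $i=T$, return $s/\|s\|$. Otherwise increase $i$ by one and go to Step 1.

**Proposition 3.1** *Procedure CNC is well defined and uses $O(m^2\log(m+1)+\gamma^{-2})$ basic operations. It returns one of the following:*

*(a) a unit vector $e$ with $e'H(y)e\le\gamma$ for all $y\in Y$;*

*(b) a point $y\in Y$ and a subspace $V$ of codimension at most $\max\{\hat\kappa-1,0\}$, such that $v'H(y)v\ge-\gamma\|v\|^2$ for all $v\in V$.*

**Proof.** Suppose that Step 2 is reached with $s\ne0$. By Step 1 there are $y^+,y^-\in Y$ with $q_e(y^+)>\gamma$ and $q_e(y^-)<0$. By (6), the matrix $M=H(y^+)-H(y^-)$ satisfies

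$$\|M\|\le2,\qquad e'Me>\gamma,\qquad |e'Mw|\le2\zeta\|w\|\le\tfrac\gamma2\|w\|\quad\text{for }w\in\mathcal N(e).$$

Hence $e\notin\mathcal N(e)$. It follows that $\operatorname{codim}V\le\hat\kappa-1$ and that the decomposition in Step 4 is unique. A return at Step 1 therefore gives (a), and a return at Step 3 gives (b).

In Step 4 we have $\|w\|\le1+|b|$, so

$$2\ge|e'Mv^i|\ge\gamma|b|-\tfrac\gamma2(1+|b|).$$

Consequently

$$|b|\le5/\gamma,\qquad\|w\|\le6/\gamma,\qquad\|s^+\|\le\|s\|+11/\gamma .$$

By induction, $\|s\|\le11(i-1)/\gamma$ at the start of iteration $i$. This gives $|\alpha-b|\le\|s\|+2|b|\le11T/\gamma$.

Let $c(y)=e'H(y)w$. Since $\alpha^2=\|s\|^2+b^2$, expanding the three quadratic forms yields

$$q_{s^+}(y)-q_s(y)-q_{v^i}(y)=2(\alpha-b)\,c(y).$$

As $|\alpha|>|b|$, the number $\alpha-b$ has the sign of $\alpha$. Hence $(\alpha-b)c(u^0)\le0$. By (6), for all $y\in Y$,

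$$q_{s^+}(y)-q_s(y)-q_{v^i}(y)\le2|\alpha-b|\,\zeta\|w\|\le\frac{132\,T\zeta}{\gamma^2}\le\frac\gamma4 .$$

When $s=0$ and $s^+=v^i$, the left side vanishes. The reset in Step 1 does not increase $q_s$ at any point of $Y$. Thus, if all $T$ iterations are completed, the final vector satisfies

$$q_s(y)\le\sum_{i=1}^Tq_{v^i}(y)+\frac{T\gamma}4,\qquad y\in Y. \tag{7}$$

Now $q_{v^i}(y)=(a^i)'y$, and $\|a^i\|\le1$ by (5). Since the projection is nonexpansive,

$$\|y^{i+1}-y\|^2\le\|y^i-y\|^2-\gamma\,(a^i)'(y-y^i)+\gamma^2/4,\qquad y\in Y.$$

Summing over $i$ and using $\|y^1-y\|^2\le2$, we obtain

$$\sum_{i=1}^T\big(q_{v^i}(y)-q_{v^i}(y^i)\big)\le\frac2\gamma+\frac{T\gamma}4\le\frac{T\gamma}2 .$$

Every $q_{v^i}(y^i)$ is smaller than $-\gamma$. Hence (7) gives $q_s\le-T\gamma/4$ on $Y$. In particular $s\ne0$, and Step 5 returns a vector satisfying (a).

Each iteration uses a bounded number of basic operations, which gives the stated count. ◁

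Shifting the matrices turns outcome (a) into strictly negative curvature.

**Corollary 3.2** *Let $R_0,\dots,R_m$ be symmetric with $\|R_j\|\le B$, and let $0<\sigma\le B$. Put $R(y)=\sum_jy_jR_j$ and*

$$k=\max_e\ \dim\operatorname{span}\{(R(y)-R(\tilde y))e:\ y,\tilde y\in Y\}.$$

*Suppose that every $R(y)$, $y\in Y$, has at least $\max\{k,1\}$ eigenvalues not larger than $-\sigma$. Then $O(m^2\log(m+1)+mB^2/\sigma^2)$ basic operations produce a unit vector $e$ with $e'R(y)e\le-\sigma/4$ for all $y\in Y$.*

**Proof.** Let $C=2B\sqrt{m+1}$. Apply CNC with $H_j=(R_j+\frac\sigma2I)/C$ and $\gamma=\sigma/(4C)$. Then (5) holds and $\hat\kappa\le k$.

In outcome (b) we would have $v'R(y)v\ge-\frac34\sigma\|v\|^2$ on a subspace of codimension smaller than $\max\{k,1\}$. Such a subspace contains a nonzero combination of eigenvectors with eigenvalues at most $-\sigma$, which is impossible. Outcome (a) is the assertion. ◁

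Item 1 of the introduction follows by taking $Y=Y(\bar x)$, with $\rho$ an upper bound for $\|\lambda\|_1$ on $\Lambda(\bar x)$.

## 4 The trial points

The algorithm works at points that are only close to stationary. It must therefore estimate the active set, the subspace and the multipliers. A single tolerance $\epsilon\in(0,1/32]$ controls all these estimates. We make no attempt to optimize its exponents.

**Procedure TP$(x;\epsilon)$ (Trial Points)**

**Step 1. First order point.** Set $x_P=P(x;\epsilon)$.

**Step 2. Estimates.** With $\tau=\epsilon^{24}$, set

$$J=\{j:f_j(x)\ge F(x)-\tau\},\qquad Y=\{y\in\Sigma_J:\|G(x)y\|_\infty\le\tau\}.$$

Let $Z$ be an orthonormal basis of the span of the eigenvectors of $G_J(x)G_J(x)'$ with eigenvalues at most $\tau^2$. Set

$$H_j=\epsilon^2\big(Z'\nabla^2f_j(x)Z+\tfrac\epsilon2I\big),\qquad\gamma=\epsilon^3/4.$$

**Step 3. Second order point.** If $Y\ne\emptyset$, $Z$ has at least one column and (5) holds, run CNC. If it returns a vector $e$, set $x_S=P(x+\epsilon^7Ze;\epsilon)$. In all other cases set $x_S=x$.

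**Step 4.** Return $x_P$ and $x_S$.

To measure how clearly Condition 1 fails, we call a stationary point $\bar x$ an *$\epsilon$-saddle* if the following hold, with $\bar J=J(\bar x)$:

(i) $f_j(\bar x)\le F(\bar x)-\epsilon$ for $j\notin\bar J$, and the nonzero singular values of $G_{\bar J}(\bar x)$ are at least $\epsilon$;

(ii) $\operatorname{dist}(y,Y(\bar x))\le\|G(\bar x)y\|/\epsilon$ for all $y\in\Sigma_{\bar J}$;

(iii) every $\bar R(y)$, $y\in Y(\bar x)$, has at least $\max\{\kappa_\rho(\bar x),1\}$ eigenvalues not larger than $-\epsilon$.

Every stationary point that violates Condition 1 is an $\epsilon$-saddle for all sufficiently small $\epsilon$. Indeed, (i) concerns finitely many positive numbers, and (ii) is Hoffman's error bound for linear systems [19]. Property (iii) follows from the continuity of eigenvalues and the compactness of $Y(\bar x)$. The point need not be an isolated stationary point.

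**Proposition 4.1** *Let $\epsilon$ be admissible at $x$, and let $\bar x$ be an $\epsilon$-saddle with $\|x-\bar x\|\le\epsilon^{27}$. Then TP$(x;\epsilon)$ returns a point $x_S$ with*

$$F(x_S)\le\min\{F(x),F(\bar x)\}-\epsilon^{16}.$$

**Proof.** Write $\bar Y=Y(\bar x)$ and $\bar F=F(\bar x)$. We use repeatedly that $\epsilon\le1/32$ and $n,m+1\le1/\epsilon$. By admissibility, the value, gradient and Hessian of each $f_j$ change by at most $\tau\epsilon^2$ between $\bar x$ and $x$.

*The estimates.* For $j\in\bar J$ we have $F(x)-f_j(x)\le2\tau\epsilon^2\le\tau$. For $j\notin\bar J$ this difference is at least $\epsilon-2\tau\epsilon^2>\tau$. Hence $J=\bar J$.

Next, $\|G_J(x)-G_J(\bar x)\|\le\tau$. By (i) and Weyl's inequality for singular values, the range of $Z$ has the same dimension as the null space of $G_J(\bar x)'$. A unit vector $s$ in this range satisfies $\|G_J(\bar x)'s\|\le2\tau$, so it lies within $2\tau/\epsilon$ of that null space. The sines of the principal angles between the two spaces are thus at most $2\tau/\epsilon$. We can therefore choose the basis $\bar Z$ so that

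$$\|Z-\bar Z\|\le3\tau/\epsilon. \tag{8}$$

For $y\in\bar Y$ we have $\|G(x)y\|\le\tau$, so $\bar Y\subseteq Y$. For $y\in Y$ we have $\|G(\bar x)y\|\le(\sqrt n+1)\tau\le\tau/\epsilon$. By (ii), the projection $\bar y$ of $y$ on $\bar Y$ then satisfies $\|y-\bar y\|\le\tau/\epsilon^2$.

Put $R(y)=\sum_jy_jZ'\nabla^2f_j(x)Z$. From (8),

$$\|R(y)-\bar R(y)\|\le7\tau/\epsilon^2,\qquad y\in\Sigma. \tag{9}$$

Since $\|\bar R(y)-\bar R(\bar y)\|\le\epsilon^{-3/2}\|y-\bar y\|$, we also get

$$\|R(y)-\bar R(\bar y)\|\le\epsilon^{20},\qquad y\in Y. \tag{10}$$

*The direction.* We have $\|H_j\|\le2\epsilon$, so (5) holds. The set $Y$ is nonempty, and $Z$ has a column by (iii). Hence CNC is run, with

$$\delta\ge\frac{\epsilon^{31/2}}{4^5\cdot10^4}\ge\epsilon^{21}.$$

The rows of $D(e)$ are $\epsilon^2e'(R(u^i)-R(u^0))$. Replacing each $R(u^i)$ by $\bar R(\bar u^i)$ gives a matrix of rank at most $\kappa_\rho(\bar x)$. By (10), this changes $D(e)$ by at most $2\sqrt m\,\epsilon^{22}\le\delta$. Therefore $\hat\kappa\le\kappa_\rho(\bar x)$.

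In outcome (b) of Proposition 3.1, every unit $v\in V$ would satisfy $v'R(y)v\ge-3\epsilon/4$. By (10), it would then satisfy $v'\bar R(\bar y)v>-\epsilon$. Since $\operatorname{codim}V<\max\{\kappa_\rho(\bar x),1\}$, this contradicts (iii).

So CNC returns a unit vector $e$ with $e'R(y)e\le-\epsilon/4$ on $Y$. By (9) and $\bar Y\subseteq Y$,

$$e'\bar R(y)e\le-\epsilon/5,\qquad y\in\bar Y. \tag{11}$$

*The decrease.* Let $\bar s=\bar Ze$ and $c_j=\frac12\bar s'\nabla^2f_j(\bar x)\bar s$, so that $\|c\|\le\epsilon^{-2}$. By (11) and (ii),

$$c'y-\epsilon^{-3}\|G(\bar x)y\|\le-\epsilon/10,\qquad y\in\Sigma_J.$$

The left side is the minimum of $c'y+w'G(\bar x)y$ over $\|w\|\le\epsilon^{-3}$. By the minimax theorem there is a vector $w$ with

$$\|w\|\le\epsilon^{-3},\qquad c_j+\nabla f_j(\bar x)'w\le-\epsilon/10\quad\text{for }j\in J.$$

Let $t=\epsilon^7$ and $\tilde x=\bar x+t\bar s+t^2w$. Then $\|t^2w\|\le t\epsilon^4$ and $\|\tilde x-\bar x\|\le2t$. For $j\in J$ we have $\nabla f_j(\bar x)'\bar s=0$, and Taylor's formula gives

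$$f_j(\tilde x)\le\bar F+t^2\big(c_j+\nabla f_j(\bar x)'w\big)+t^2\big(\epsilon^3+\tfrac12\epsilon^7\big)+\frac{(2t)^3}{6\epsilon}
\le\bar F-t^2\Big(\frac\epsilon{10}-2\epsilon^3\Big).$$

For $j\notin J$ we have $f_j(\tilde x)\le\bar F-\epsilon+2t/\epsilon\le\bar F-\epsilon/2$. The last bound in the display therefore holds for $F(\tilde x)$ itself.

By (8), the point $z=x+tZe$ satisfies

$$\|\tilde x-z\|\le\epsilon^{27}+3t\epsilon^{23}+t\epsilon^4\le2t\epsilon^4 .$$

Proposition 2.3 now yields

$$F(x_S)\le\bar F-t^2\Big(\frac\epsilon{10}-2\epsilon^3-4\epsilon^7\Big)\le\bar F-2\epsilon^{16}.$$

Since $\bar F\le F(x)+\epsilon^{26}$, the assertion follows. ◁

## 5 The overall algorithm

As in [11], first and second order steps compete at every iteration. Here they are compared through the merit function. The comparison is made at several tolerances, because the conditioning of a nearby saddle is unknown.

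**Algorithm NCA (Negative Curvature Algorithm)**

**Data.** $x^0\in\mathbb R^n$ and $\rho>0$.

**Step 0.** Set $k=0$ and $\epsilon_0=2^{-5}$.

**Step 1.** Run TP$(x^k;\epsilon)$ for $\epsilon=2^{-5},2^{-6},\dots,\epsilon_k$.

**Step 2.** Among $x^k$ and all the points returned, let $x^{k+1}$ have the least value of $F$.

**Step 3.** If $F(x^{k+1})\le F(x^k)-\epsilon_k^{16}$, set $\epsilon_{k+1}=\epsilon_k$. Otherwise set $\epsilon_{k+1}=\epsilon_k/2$. Increase $k$ by one and go to Step 1.

The iterates remain in $\Omega$. Under Assumption 1, let $B$ bound the first three derivatives of the $f_j$ at all points within distance 2 of $\Omega$. Put

$$\bar\epsilon=1/\max\{32,n,m+1,B\},\qquad\Delta=F(x^0)-\min_\Omega F.$$

Every $\epsilon\le\bar\epsilon$ is admissible at every iterate. We first give a guarantee in finite time.

**Proposition 5.1** *Let Assumption 1 hold, and let $\epsilon=2^{-i}\le\bar\epsilon$. There is an iteration $k\le\Delta\epsilon^{-16}+i$ at which the tolerance is reduced from $\epsilon$ to $\epsilon/2$. It is completed after $O((\Delta+1)\epsilon^{-22})$ basic operations in total. At this iteration:*

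*(a) some $y\in\Sigma$ satisfies*

$$\sum_jy_j\big(F(x^k)-f_j(x^k)\big)+\frac\epsilon2\|G(x^k)y\|^2<\epsilon^{16};$$

*(b) for every power of two $\eta\in[\epsilon,\bar\epsilon]$, no $\eta$-saddle lies within distance $\eta^{27}$ of $x^k$.*

**Proof.** While $\epsilon_k\ge\epsilon$, each iteration either halves the tolerance or decreases $F$ by at least $\epsilon^{16}$. This gives the existence of $k$ and its bound. Since $m\le1/\epsilon$, Proposition 3.1 shows that each of these iterations uses $O(\epsilon^{-6})$ basic operations.

At iteration $k$, every trial point has a value of $F$ larger than $F(x^k)-\epsilon^{16}$. By Proposition 2.3, $\psi(x^k;\epsilon)>F(x^k)-\epsilon^{16}$, and the dual form in (4) gives (a). If (b) failed, Proposition 4.1 would provide a trial point with a decrease of at least $\eta^{16}\ge\epsilon^{16}$. ◁

We can now describe the limit points.

**Proposition 5.2** *Let Assumption 1 hold. The sequence generated by Algorithm NCA is bounded, and each of its limit points is stationary and satisfies Condition 1.*

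*In particular, every feasible limit point $\bar x$ is a KKT point of Problem (1). It has a multiplier whose reduced Hessian has at most $\max\{\kappa(\bar x)-1,0\}$ negative eigenvalues.*

**Proof.** The sequence lies in $\Omega$. Let $\{x^k\}_K$ converge to $\bar x$. By monotonicity, $F(x^k)\ge F(\bar x)$ for all $k$. By Proposition 5.1, $\epsilon_k\to0$. Hence any fixed $\epsilon=2^{-i}\le\bar\epsilon$ is used in Step 1 for all large $k$.

Let $\|\tilde x-\bar x\|<1$. For large $k\in K$, Proposition 2.3 gives

$$F(\bar x)\le F(x^{k+1})\le F(P(x^k;\epsilon))\le F(\tilde x)+\|\tilde x-x^k\|^2/\epsilon .$$

In the limit, $F(\bar x)\le F(\tilde x)+\|\tilde x-\bar x\|^2/\epsilon$. Thus $\max_{j\in J(\bar x)}\nabla f_j(\bar x)'d\ge0$ for every $d$. By Gordan's theorem, $Y(\bar x)\neq\emptyset$.

If Condition 1 failed, $\bar x$ would be an $\epsilon$-saddle for some $\epsilon=2^{-i}\le\bar\epsilon$. Proposition 4.1 would then give $F(x^{k+1})\le F(\bar x)-\epsilon^{16}$ for large $k\in K$, a contradiction.

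The last statement follows from Proposition 2.1. ◁

Combining this result with Propositions 2.1 and 2.2 gives a statement about Problem (1) alone.

**Corollary 5.3** *Under the hypotheses of Proposition 2.2, and for all sufficiently large $\rho$, every limit point $\bar x$ of Algorithm NCA is a KKT point. If $r(\bar x)\le1$ or $\dim\Lambda(\bar x)\le1$, then $\bar x$ satisfies the SONC with some multiplier.*

This covers linear independence, the constant rank setting of [2, 16], segments of multipliers and the rank condition of [5, 21].

## 6 Sharpness of the thresholds

Both results of this section use the same family of quadratic forms. Fix $\ell\ge2$. Rational points are dense in the unit sphere, so there are finitely many rational unit vectors $a_j\in\mathbb R^\ell$ with $\max_j(a_j'x)^2\ge\frac34\|x\|^2$ for all $x$. Let

$$\varphi_j(x)=(a_j'x)^2-\tfrac23\|x\|^2,\qquad\varphi(x)=\max_j\varphi_j(x)\ge\tfrac1{12}\|x\|^2. \tag{12}$$

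A convex combination of the $\varphi_j$ has Hessian $2(X-\frac23I)$, where $X$ is positive semidefinite with unit trace. The second largest eigenvalue of $X$ is at most $1/2$. Hence this Hessian has at least $\ell-1$ eigenvalues not larger than $-1/3$.

The first result shows that no algorithm can guarantee a smaller bound in terms of $\kappa$, or in terms of the rank increase.

**Proposition 6.1** *For every $\ell\ge2$ there is a problem satisfying the MFCQ whose only KKT point $\bar x$ is its global solution, with $\kappa(\bar x)=r(\bar x)=\ell$. The reduced Hessian of every multiplier has at least $\ell-1$ negative eigenvalues.*

**Proof.** Minimize $t$ subject to $\varphi_j(x)-t\le0$ for all $j$. The MFCQ holds, since increasing $t$ decreases every constraint. By (12), the origin is the unique solution.

At a KKT point we have $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\nabla\varphi_j(x)=0$. Multiplying the second equation by $x$ and using complementarity gives $t=0$. Then $x=0$ by (12).

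At the origin the multipliers form a unit simplex, and $\mathcal S=\{t=0\}$. The reduced Hessians are those described above. Moreover, $\kappa\le r\le\ell$, because the active gradients have rank one at the origin and lie in $\mathbb R^{\ell+1}$.

For $\rho=2$ we have $F=\varphi(x)+|\varphi(x)-t|$, so Algorithm NCA started at the origin stays there. Proposition 5.2 gives $\ell-1\le\max\{\kappa-1,0\}$. Hence $\kappa=r=\ell$. ◁

Below the threshold of Corollary 3.2, a common negative curvature direction may still exist, but it is hard to detect.

**Proposition 6.2** *Fix $\theta\in(0,1)$. Consider problems with a linear objective and quadratic constraints, whose rational coefficients are bounded by a constant depending only on $\theta$. Suppose that the MFCQ holds and that the origin is a KKT point. Suppose also that every reduced Hessian at the origin has at least $\theta\kappa(0)$ eigenvalues not larger than $-1/3$. It is NP-hard to distinguish between the following cases:*

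*(a) some unit vector $e$ satisfies $e'R(\lambda)e\le-2/n$ for all $\lambda\in\Lambda(0)$;*

*(b) system (2) has no solution, and the origin is a global solution.*

**Proof.** We reduce from one-in-three satisfiability without negations, which is NP-complete [15, problem LO4]. An instance consists of $N$ Boolean variables and a list of triples. The question is whether some assignment makes exactly one variable true in each triple.

For $\xi=(\xi_0,\dots,\xi_N)$, let $\phi(\xi)$ be the maximum of the forms

$$\xi_i^2-2\xi_j^2\quad(i\ne j),\qquad(\xi_0+\xi_a+\xi_b+\xi_c)^2-\xi_0^2\quad(\{a,b,c\}\text{ in the list}). \tag{13}$$

Given a satisfying assignment, put $\xi_0=1$, and put $\xi_i=1$ or $-1$ according as variable $i$ is true or false. Then $\phi(\xi)=-1$.

Conversely, suppose that $\phi(\xi)<0$, and let $\beta=\min_i|\xi_i|$. Then $\beta>0$ and $|\xi_i|<\sqrt2\beta$ for all $i$. If at least three of $\xi_0,\xi_a,\xi_b,\xi_c$ had the same sign, we would have

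$$|\xi_0+\xi_a+\xi_b+\xi_c|\ge(3-\sqrt2)\beta>\sqrt2\beta>|\xi_0|,$$

contrary to $\phi(\xi)<0$. So exactly one of $\xi_a,\xi_b,\xi_c$ has the sign of $\xi_0$, and the instance is satisfiable.

Choose $\ell\ge2$ with $(\ell-1)/(\ell+1)\ge\theta$. Introduce vectors $x^1,\dots,x^{N+1}\in\mathbb R^\ell$ and scalars $t_0,\dots,t_{N+1}$. Minimize $\sum_lt_l$ subject to the constraints that each form in (13) is at most $t_0$, and that $\varphi_j(x^l)\le t_l$ for all $j$ and all $l\ge1$. For fixed $\theta$ this problem has polynomial size, and it satisfies the MFCQ.

At the origin the multiplier set is a product of unit simplices, one for each $t_l$. The subspace $\mathcal S=\{t=0\}$ has dimension $(N+1)(\ell+1)$, which bounds $\kappa(0)$. Every reduced Hessian is block diagonal. The number of its eigenvalues not larger than $-1/3$ is therefore at least

$$(N+1)(\ell-1)\ge\theta\kappa(0).$$

For $e=(\xi,x^1,\dots,x^{N+1})$,

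$$\max_{\lambda\in\Lambda(0)}e'R(\lambda)e=2\phi(\xi)+2\sum_{l\ge1}\varphi(x^l).$$

If the instance is satisfiable, take $x^l=0$ and normalize the sign vector $\xi$. The resulting value is $-2/(N+1)\le-2/n$, which gives (a). Otherwise $\phi$ and $\varphi$ are nonnegative everywhere, which gives (b). ◁

The multipliers in this construction are at most one, and the margins are at least inverse polynomial. The hardness is thus not an effect of high precision, and it occurs in the regime where the work bound of Corollary 3.2 is polynomial.

## 7 Conclusions

Negative curvature can be exploited efficiently without unique multipliers. Adding directions that are conjugate with respect to all differences of Hessians solves system (2) once every reduced Hessian has $\max\{\kappa,1\}$ uniformly negative eigenvalues and the multipliers are bounded. The resulting algorithm attains, at its feasible limit points, the best possible bound in terms of $\kappa$. Equality constraints can be written as pairs of inequalities, which changes neither $\kappa$ nor the rank increase.

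The results concern the subspace $\mathcal S(\bar x)$ and not the whole critical cone. The penalty parameter is fixed, and no local convergence rate is claimed. Propositions 5.1 and 5.2 remain valid if further trial points, such as Newton steps, are added in Step 2, apart from the cost of computing them. The exponents in Section 5 are far from practical. We do not know whether the dependence on $1/\sigma$ in Corollary 3.2 can be made logarithmic at the same threshold.

## References

[1] Agrachev, A.A. Topology of quadratic maps and Hessians of smooth maps. *Journal of Soviet Mathematics* **49**, 990–1013 (1990).

[2] Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L. Second-order negative-curvature methods for box-constrained and general constrained optimization. *Computational Optimization and Applications* **45**, 209–236 (2010).

[3] Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA Journal of Numerical Analysis* **37**, 1902–1929 (2017).

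[4] Andreani, R., Martínez, J.M., Schuverdt, M.L. On the relation between constant positive linear dependence condition and quasinormality constraint qualification. *Journal of Optimization Theory and Applications* **125** (2005).

[5] Andreani, R., Martínez, J.M., Schuverdt, M.L. On second-order optimality conditions for nonlinear programming. *Optimization* **56**, 529–542 (2007).

[6] Anitescu, M. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization* **10**, 1116–1135 (2000).

[7] Arutyunov, A.V. Second-order conditions in extremal problems. The abnormal points. *Transactions of the American Mathematical Society* **350**, 4341–4365 (1998).

[8] Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**, 97–114 (2008).

[9] Baccari, A., Trad, A. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. *SIAM Journal on Optimization* **15**, 394–408 (2004).

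[10] Behling, R., Haeser, G., Ramos, A., Viana, D.S. On a conjecture in second-order optimality conditions. *Journal of Optimization Theory and Applications* **176**, 625–633 (2018).

[11] Di Pillo, G., Liuzzi, G., Lucidi, S. A primal-dual algorithm for nonlinear programming exploiting negative curvature directions. *Numerical Algebra, Control and Optimization* **1**, 509–528 (2011).

[12] Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. Preprint, arXiv:2612.11373 (2026).

[13] Fasano, G., Lucidi, S. A nonmonotone truncated Newton-Krylov method exploiting negative curvature directions, for large scale unconstrained optimization. *Optimization Letters* **3**, 521–535 (2009).

[14] Fletcher, R. Second order corrections for non-differentiable optimization. In *Numerical Analysis*, Lecture Notes in Mathematics 912, Springer, 85–114 (1982).

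[15] Garey, M.R., Johnson, D.S. *Computers and Intractability*. Freeman, San Francisco (1979).

[16] Gill, P.E., Kungurtsev, V., Robinson, D.P. A stabilized SQP method: global convergence. *IMA Journal of Numerical Analysis* **37**, 407–443 (2017).

[17] He, C., Huang, H., Lu, Z. A Newton-CG based barrier-augmented Lagrangian method for general nonconvex conic optimization. arXiv:2301.04204.

[18] Hinder, O., Ye, Y. Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404.

[19] Hoffman, A.J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49**, 263–265 (1952).

[20] Li, C.-K., Poon, Y.-T. The joint essential numerical range of operators: convexity and related results. *Studia Mathematica* **194**, 91–104 (2009).

[21] Mascarenhas, W.F. A simple canonical form for nonlinear programming problems and its use. *Journal of Optimization Theory and Applications* **181**, 456–469 (2019).

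[22] Sturm, J.F., Zhang, S. On cones of nonnegative quadratic functions. *Mathematics of Operations Research* **28**, 246–267 (2003).

[23] Yuan, Y. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming* **47**, 53–63 (1990).

[24] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 928–936 (2003).
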